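# What Can One Qubit Remember About a Bernoulli Sequence?

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A single qubit is shown $n$ fair coin tosses, one at a time. Each toss selects an arbitrary, time-dependent quantum channel, and the qubit is measured once at the end. The aim is to make the weakest dependence between the outcome and an individual toss as strong as possible. For a classical bit, the best covariance is known to have order $1/n$. For a qubit we find the optimal constant in four versions of the problem. The maximin covariance is asymptotic to $1/\sqrt{en}$, and the maximin mutual information to $1/(2en\ln 2)$ bits. If $n$ is not known in advance, the best covariance that can be sustained is asymptotic to $1/(2\sqrt n)$, and sustaining it requires dissipation. If the measurement may depend on the toss to be recalled, the maximin covariance is asymptotic to $\sqrt{e^{1/e-1}/n}$. The last result gives the optimal one-qubit random access code that can be written in one pass.**

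*Index Terms*—**Bernoulli sequence, qubit, finite memory, covariance, mutual information, random access code.**

## I. A Problem in Quantum Storage

Komlós asked how strongly a one-bit memory, updated as the data arrive, can stay correlated with every term of a random binary sequence. Venkatesh and Franklin [1] showed that the best covariance after $n$ terms lies between $1/n$ and $2/n$. Their harmonic rule attains $1/n$ for all $n$ at once. We ask what happens when the bit is replaced by a qubit.

Let $X_1,X_2,\ldots$ be independent and uniform on $\{-1,1\}$, and let $B^D$ be the Euclidean unit ball in $\mathbb R^D$. An *update rule* is a pair of affine maps $f_k^+,f_k^-$ of $B^D$ into itself. Starting from a fixed $Y_0$, the memory evolves by
$$Y_k=f_k^{X_k}(Y_{k-1}).$$
A *measurement* is a finite family of affine functions $p_z$ that are nonnegative on $B^D$ and sum to one. It returns $Z=z$ with probability $p_z(Y_n)$.

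For $D=1$ these are the probabilistic rules of [1], with $Y_k$ the conditional mean of the stored bit. For $D=3$ the ball is the state space of a qubit, and every quantum channel acts on it affinely. We take $D=3$ unless stated otherwise. Our upper bounds hold for all affine rules, and our constructions use only quantum channels.

Write $M$ for a $\pm1$-valued outcome, and $M^{(k)}$ for such an outcome when the measurement is allowed to depend on $k$. With suprema over rules and measurements, put
$$I_n=\sup\min_{k\le n}E(MX_k),\qquad J_n=\sup\min_{k\le n}I(Z;X_k),\qquad L_n=\sup\min_{k\le n}E(M^{(k)}X_k).$$
In these three problems the rules may depend on $n$. For a memory that does not know when it will be read, take the supremum over infinite sequences of rules:
$$\Gamma=\sup_{f_1,f_2,\ldots}\ \liminf_{n\to\infty}\ \sqrt n\,\max_M\min_{k\le n}E(MX_k).$$
We shall prove, with $J_n$ in bits, that
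$$I_n=\frac1{\sqrt{en}}+O\Big(\frac1n\Big),\qquad J_n\sim\frac1{2en\ln2},$$
$$\Gamma=\frac12,\qquad L_n=\sqrt{\frac{e^{1/e-1}}{n}}+O\Big(\frac1n\Big).$$
The three covariance results also hold with the average over $k$ in place of the minimum.

No classical memory of fixed size reaches this order. The best average covariance for one bit is $\Theta(1/n)$ [2], and the Fourier bound of Chattopadhyay, Hatami, Reingold, and Tal [3] limits a $w$-state memory to $(\log n)^{O(w)}/n$.

The idea of using a rotating qubit as a counter is due to Galvão and Hardy [4] and, for coin tosses, to Aaronson and Drucker [5], whose work is the closest to ours. The factor $1/e$ is familiar from the analysis of the corresponding protocol in Ramsey interferometry [6]. Our contributions are the matching upper bounds over all channels, and the optimal rules for $\Gamma$ and $L_n$, where the plain counter falls short. Section III compares the results with work on random access codes and quantum metrology.

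## II. Bounds on the Retained Information

### A. Affine Rules

Put $r_k=EY_k$ and $v_{k,n}=E(X_kY_n)$. If $A_j$ is the average of the linear parts of $f_j^+$ and $f_j^-$, then independence gives
$$v_{k,n}=A_n\cdots A_{k+1}v_{k,k}.\tag{1}$$
The conditional mean of a binary outcome has the form $\alpha+m\cdot Y_n$ with $|m|\le1$, so $E(MX_k)=m\cdot v_{k,n}$. Every unit vector $m$ can be realized with $\alpha=0$, and we call this *measuring along* $m$. A rule is *unital* if both of its maps are linear. Unitary channels and their mixtures are unital.

*Assertion 1:* If $y\mapsto Ay+b$ maps $B^D$ into itself, then $|Ay+sb|\le\max\{|y|,|s|\}$ for all $y\in\mathbb R^D$ and $s\in\mathbb R$.

*Proof:* For each unit vector $m$, maximizing $|m\cdot(Ay+b)|$ over the ball gives $|A^Tm|+|m\cdot b|\le1$. Hence $|m\cdot(Ay+sb)|\le\max\{|y|,|s|\}$. □

Fix weights $\xi_k\in[-1,1]$. Let $S_k=\sum_{j\le k}\xi_jX_j$ and $V_k=E(S_kY_k)=\sum_{j\le k}\xi_jv_{j,k}$. For $t\ge0$ define $H_k(t)=\max_\pm|V_k\pm tr_k|$. This function is 1-Lipschitz, and
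$$H_k(t)^2=|V_k|^2+2t\,|V_k\cdot r_k|+t^2|r_k|^2.\tag{2}$$
Assertion 1 expresses contraction of the trace norm. Comparing pairs of qubit operators by the norms of their linear combinations goes back to Alberti and Uhlmann [7].

*Assertion 2:* Let $t\ge0$, $|\theta|<1$, and $t'=(t^2-2\theta\xi_kt+\xi_k^2)^{1/2}$. Then
$$H_k(t)\le\max\Big\{t+2,\ \frac{H_{k-1}(t')}{\sqrt{1-\theta^2}}\Big\}.$$
If the $k$th rule is unital, the term $t+2$ can be omitted.

*Proof:* Write $\xi=\xi_k$, $f_k^\pm(y)=A_\pm y+b_\pm$, and $q(s)=|V_{k-1}+sr_{k-1}|$. Let $s$ be $t$ or $-t$. Since $ES_{k-1}=0$,
$$V_k+sr_k=\frac12\sum_\pm\Big[A_\pm\big(V_{k-1}+(s\pm\xi)r_{k-1}\big)+(s\pm\xi)b_\pm\Big].$$
By Assertion 1, $|V_k+sr_k|$ is at most the average of the 1-Lipschitz function $\max\{q(x),|x|\}$ over $x=s\pm\xi$. If this function equals $|x|$ at one of the two points, the average is at most $t+2$. Otherwise, and always in the unital case,
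$$|V_k+sr_k|\le\tfrac12\big[q(s+\xi)+q(s-\xi)\big].$$

Let $\zeta$ be a random sign with mean $-\theta$ if $s=t$, and with mean $\theta$ otherwise. Then $E(s+\zeta\xi)^2=t'^2$, and so $|E(s+\zeta\xi)|\le t'$. The Cauchy–Schwarz inequality and (2) give
$$\tfrac14\big[q(s+\xi)+q(s-\xi)\big]^2\le\frac{E\,q(s+\zeta\xi)^2}{1-\theta^2}\le\frac{H_{k-1}(t')^2}{1-\theta^2}.\qquad\square$$

*Assertion 3:* For $T\ge1$ let $C=(1+2\sqrt{e/T})^2e^{1/T}$. Every unit vector $m$ satisfies
$$(m\cdot V_n)^2\le\frac{C-(m\cdot r_n)^2}{e}\Big(T+\sum_{k\le n}\xi_k^2\Big).$$

*Proof:* Put
$$\tau_k=T+\sum_{j\le k}\xi_j^2,\qquad U_k(t)=\tau_k\exp(t^2/\tau_k-1).$$
Let $C_0=(1+2\sqrt{e/T})^2$ and $C_k=C_{k-1}\exp\big(\xi_k^4/(2\tau_{k-1}^2)\big)$. Since $U_k(t)\ge\max\{t^2,T/e\}$, we have $(t+2)^2\le C_0U_k(t)$. We prove by induction that
$$H_k(t)^2\le C_kU_k(t)\qquad(0\le t\le\sqrt{\tau_k}).\tag{3}$$

The case $k=0$ holds because $H_0(t)\le t$. For the inductive step, set
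$$x=\frac{t^2}{\tau_k},\qquad \nu=\frac{\xi_k^2}{\tau_k}\le\frac12,\qquad \omega=\frac{\nu(1-x)}{1-\nu},\qquad\theta=\frac{\xi_kt}{\tau_k}.$$
Substitution gives $t'^2/\tau_{k-1}=x+\omega\le1$ and $1-\theta^2=(1-\nu)(1+\omega)$. Therefore
$$\frac{U_{k-1}(t')}{1-\theta^2}=U_k(t)\frac{e^\omega}{1+\omega}\le U_k(t)e^{\omega^2/2}.$$
As $0\le\omega\le\xi_k^2/\tau_{k-1}$, Assertion 2 yields (3). Moreover $\xi_k^4/(2\tau_{k-1}^2)\le1/\tau_{k-1}-1/\tau_k$, so $C_n\le C$.

Since $e^{x-1}\le1/e+x$ on $[0,1]$, (3) implies
$$|m\cdot V_n|+t\,|m\cdot r_n|\le H_n(t)\le\sqrt{C(\tau_n/e+t^2)}$$
for $t\le\sqrt{\tau_n}$. The bound persists for larger $t$, where $H_n(t)\le H_n(\sqrt{\tau_n})+t-\sqrt{\tau_n}\le\sqrt C\,t$. Subtract $t|m\cdot r_n|$ and minimize over $t\ge0$. □

### B. Maximin Covariance

*Example—The Counter:* Start at $(0,0,1)$. At epoch $k$, rotate from the third axis toward the first through the angle $X_k\vartheta$. Measuring along the first axis gives
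$$E(MX_k)=E\Big[X_k\sin\Big(\vartheta\sum_{j\le n}X_j\Big)\Big]=\sin\vartheta\cos^{n-1}\vartheta.$$
When $\sin^2\vartheta=1/n$, all $n$ covariances equal
$$c_n=\frac1{\sqrt n}\Big(1-\frac1n\Big)^{(n-1)/2}\ge\frac1{\sqrt{en}}.$$

*Theorem 1:* Among unital rules, the maximin covariance and the maximum average covariance both equal $c_n$ for every $n\ge2$. Among all rules, both are asymptotic to $1/\sqrt{en}$.

*Proof:* Take all $\xi_k=1$, so that the average covariance is at most $|V_n|/n$. Assertion 3 with $T=n^{2/3}$ gives $|V_n|^2\le(1+o(1))n/e$. Together with the example, this proves the second statement.

For unital rules, let $t_k=\sqrt{k(n-k)/(n-1)}$ and $\theta_k=t_k/k$. For $2\le k\le n$,
$$t_k^2-2\theta_kt_k+1=t_{k-1}^2,\qquad 1-\theta_k^2=\frac{n(k-1)}{(n-1)k}.$$
Also $t_n=0$, $t_1=1$, and $H_1(1)\le E|X_1\pm1|=1$. Iterating Assertion 2,
$$|V_n|^2=H_n(0)^2\le\prod_{k=2}^n\frac{(n-1)k}{n(k-1)}=n^2c_n^2.\qquad\square$$

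*Remarks:* Theorem 4 sharpens the general upper bound to $1/\sqrt{en}+16/n$. The exact statement about averages needs the unital hypothesis. The classical memory $(X_1\wedge X_2)\vee X_3$ has covariances summing to $5/4$, whereas $3c_3=2/\sqrt3$.

### C. Maximin Mutual Information

Here the measurement may have any number of outcomes. We use Holevo's bound [8]: the mutual information between the label of a state and a measurement outcome is at most the entropy of the average state. The averaging over outcomes at the end of the proof follows an idea of Gill and Massar [9].

*Theorem 2:*
$$\frac1{2en\ln2}\le J_n\le\frac{1+O(n^{-1/5})}{2en\ln2}.$$

*Proof:* Work in nats, and let
$$\varphi(x)=\tfrac12\big[(1+x)\ln(1+x)+(1-x)\ln(1-x)\big].$$
Then $x^2/2\le\varphi(x)\le x^2/2+x^4$ on $[-1,1]$. The counter has an unbiased outcome, so it gives $I(M;X_k)=\varphi(c_n)\ge1/(2en)$.

For the upper bound, write $r=r_n$ and $v_k=v_{k,n}$. The inputs are independent, so $\sum_kI(Z;X_k)\le I(Z;X_1,\ldots,X_n)$. By Holevo's bound, this is at most the binary entropy of $(1+|r|)/2$. That entropy is less than $1/(2e)$ when $|r|>0.95$. We may therefore assume $|r|\le0.95$.

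Splitting an outcome cannot decrease mutual information. Hence we may also assume
$$p_z(y)=\lambda_z(1+m_z\cdot y),\qquad|m_z|=1,\qquad\sum_z\lambda_z=1,\qquad\sum_z\lambda_zm_z=0.$$
Given $X_k=\pm1$, the mean state is $r\pm v_k$. Thus
$$I(Z;X_k)=\sum_z\lambda_z(1+m_z\cdot r)\,\varphi\Big(\frac{m_z\cdot v_k}{1+m_z\cdot r}\Big).\tag{4}$$

Let $\eta=n^{-2/5}$ and $G=\{k:|v_k|\le\eta\}$. Bessel's inequality gives $\sum_k|v_k|^2\le1$, so $|G|\ge n-n^{4/5}$. For a unit vector $m$, put $\sigma=\sum_{k\in G}(m\cdot v_k)^2$. Apply Assertion 3 with $T=1/\eta$, taking $\xi_k=m\cdot v_k/\eta$ on $G$ and $\xi_k=0$ elsewhere. This gives
$$\sigma^2\le\frac{C-(m\cdot r)^2}{e}(\eta+\sigma),$$
and consequently
$$\sigma\le\frac{C-(m\cdot r)^2}{e}+\eta=\frac{1-(m\cdot r)^2}{e}+O(\sqrt\eta).$$
Use this estimate for each $m_z$ in (4). Since $1+m_z\cdot r\ge0.05$,
$$\sum_{k\in G}I(Z;X_k)\le\frac1{2e}\sum_z\lambda_z(1-m_z\cdot r)+O(\sqrt\eta)=\frac1{2e}+O(n^{-1/5}).$$
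Divide by $|G|$. □

### D. An Unknown Horizon

The counter needs $n$ to set its angle, and no unital rule avoids this difficulty. Indeed, $r_k\pm v_{k,k}=f_k^\pm(r_{k-1})$, so unital rules satisfy $|r_k|^2+|v_{k,k}|^2\le|r_{k-1}|^2$. Hence $\sum_k|v_{k,k}|^2\le1$, which forces $\liminf\sqrt n\,|v_{n,n}|=0$. The length of the mean state has to be restored by dissipation.

*Example—The Damped Counter:* The map
$$(x,y,z)\mapsto(x\cos\alpha,\ y\cos\beta,\ z\cos\alpha\cos\beta+\sin\alpha\sin\beta)\tag{5}$$
is a quantum channel [10]. With $p=(\beta-\alpha)/2$ and $q=(\beta+\alpha)/2$, its Kraus operators are
$$\begin{pmatrix}\cos p&0\\0&\cos q\end{pmatrix},\qquad\begin{pmatrix}0&\sin q\\ \sin p&0\end{pmatrix}.$$
Start at $(0,0,1/\sqrt2)$. At epoch $k$, first apply (5), omitting this step when $k=1$. Then rotate as in the counter through $X_k\vartheta_k$. Choose the acute angles given by
$$\sin^2\alpha_k=\frac1{2k-1},\qquad\sin^2\beta_k=\frac2{2k-1},\qquad\sin^2\vartheta_k=\frac1{2k}.$$
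The mean state just before each rotation is $(0,0,1/\sqrt2)$, because
$$\frac{\cos\vartheta_{k-1}\cos\alpha_k\cos\beta_k}{\sqrt2}+\sin\alpha_k\sin\beta_k=\frac{(2k-3)+2}{\sqrt2\,(2k-1)}=\frac1{\sqrt2}.$$
Thus $v_{k,k}$ points along the first axis and has length $1/(2\sqrt k)$. Each later epoch $j$ multiplies it by $\cos\alpha_j\cos\vartheta_j=\sqrt{(j-1)/j}$. Measuring along the first axis therefore gives
$$E(MX_k)=\frac1{2\sqrt n}\qquad\text{for all }1\le k\le n<\infty.$$

*Theorem 3:* $\Gamma=1/2$. The same constant holds for the average covariance.

*Proof:* The example gives the lower bound. For the upper bound, take all $\xi_k=1$. Suppose that $|V_k|^2\ge wk$ for all large $k$, where $w>1/4$. Choose $\kappa>1$ with $\kappa^2<4w$.

Since $H_k$ is 1-Lipschitz, for large $k$ there is a unique $\rho_k>0$ with $H_k(\rho_k)=\kappa\rho_k$. By (2),
$$\rho_k^2\ge wk/\kappa^2.\tag{6}$$
In particular, $\kappa\rho_k>\rho_k+2$ eventually. Apply Assertion 2 with $t=\rho_k$ and $\theta=1/(2t)$, for which $t'=t$. We obtain
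$$\kappa^2\big(\rho_k^2-\tfrac14\big)\le H_{k-1}(\rho_k)^2.$$
If $\rho_k\ge\rho_{k-1}$, then (2) also gives
$$H_{k-1}(\rho_k)^2-|V_{k-1}|^2\le\frac{\rho_k^2}{\rho_{k-1}^2}\big(\kappa^2\rho_{k-1}^2-|V_{k-1}|^2\big).$$
Combining the two inequalities,
$$\frac{\rho_k^2}{\rho_{k-1}^2}\le1+\frac{\kappa^2}{4|V_{k-1}|^2}\le1+\frac{\kappa^2}{4w(k-1)}.$$
This also holds trivially if $\rho_k<\rho_{k-1}$. It follows that $\rho_n^2=O(n^{\kappa^2/(4w)})=o(n)$, contradicting (6). □

### E. Random Access

When the measurement may depend on $k$, the best covariance with $X_k$ is $|v_{k,n}|$. We solve this problem in every dimension $D$. Define
$$a_0=0,\qquad a_{j+1}=e^{a_j-1},$$
so that $a_1=1/e$ and $a_2=e^{1/e-1}$.

*Example—Counters in Succession:* Let $D\ge2$. For $1\le i<D$ put
$$s_i=1-a_{D-1-i},\qquad q_i=s_ie^{-(s_1+\cdots+s_i)}.$$
Since $a_{D-i}=e^{-s_i}(s_i+a_{D-1-i})$, the $q_i$ sum to $a_{D-1}$. Divide the inputs into consecutive blocks of lengths $n_i=nq_i/a_{D-1}+O(1)$.

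Start at the last coordinate vector $e_D$. During block $i$, rotate from $e_D$ toward $e_i$ through $X_k\vartheta_i$, where $\vartheta_i=\sqrt{s_i/n_i}$. The mean state stays on the last axis, and later blocks fix $e_i$. For $k$ in block $i$, therefore,
$$|v_{k,n}|=\tan\vartheta_i\prod_{j\le i}\cos^{n_j}\vartheta_j=\sqrt{\frac{q_i}{n_i}}\,\big(1+O(n^{-1})\big)=\sqrt{\frac{a_{D-1}}n}\,\big(1+O(n^{-1})\big).$$
For a qubit, about $(1-1/e)n$ inputs are written with angle close to $1/\sqrt n$. The rest are written about a perpendicular axis, with angle close to $\sqrt{e/n}$.

To show that this rule is optimal, we need a potential function. For $w,\beta\ge0$ let
$$\psi_w(\beta)=\max_{s\ge0}e^{-s}(\beta+sw)=\begin{cases}we^{\beta/w-1},&\beta<w,\\ \beta,&\beta\ge w.\end{cases}$$
For $w_1\ge\cdots\ge w_{D-1}\ge0$ put
$$F(w;\beta)=\psi_{w_1}\circ\cdots\circ\psi_{w_{D-1}}(\beta),$$
and extend $F$ symmetrically in $w$. It is continuous, homogeneous of degree one in $(w,\beta)$, and at least $\beta$. For a positive semidefinite $D\times D$ matrix $K$, let $F(K;\beta)$ denote its value at the $D-1$ largest eigenvalues of $K$.

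*Assertion 4:*

1) If, for every $i$, the sum of the $i$ largest entries of $w$ is at most the corresponding sum for $\tilde w$, then $F(w;\beta)\le F(\tilde w;\beta)$.
2) For each $i$, $F$ does not increase along the flow $\dot w_i=-w_i$, $\dot\beta=w_i-\beta$, in which the other entries of $w$ stay fixed.

*Proof:* By continuity we may take $\beta>0$. Then $F$ is continuously differentiable on the cone of decreasing sequences $w$. On this cone, let $x_{D-1}=\beta$ and $x_{i-1}=\psi_{w_i}(x_i)$, so that $F=x_0$. Put $F_i=\partial x_0/\partial x_i\ge0$. Differentiation gives
$$\partial F/\partial w_i=(1-x_i/w_i)_+F_i.$$
If $i\ge2$ and $x_i<w_i$, put $z=e^{x_i/w_i-1}=x_{i-1}/w_i$. Then $F_i=zF_{i-1}$, and
$$\frac{\partial F}{\partial w_i}=z\ln(1/z)F_{i-1}\le(1-z)F_{i-1}\le\frac{\partial F}{\partial w_{i-1}}.$$
So the partial derivatives are nonnegative and nonincreasing in $i$. Integrating along the segment between the decreasing rearrangements of $w$ and $\tilde w$, and summing by parts, proves 1).

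Along the flow, the order of the entries changes only finitely often, so it suffices to differentiate in the cone. The function $\chi=\psi_{w_{i+1}}\circ\cdots\circ\psi_{w_{D-1}}$ is convex and fixes $w_i$. Hence $\chi'(\beta)(w_i-\beta)\le w_i-x_i$, and
$$\dot F=F_i\big[\chi'(\beta)(w_i-\beta)-(w_i-x_i)_+\big]\le0.\qquad\square$$

Below, $\preceq$ is the order on symmetric matrices, and $(\cdot)_+$ is the positive part.

*Assertion 5:* Let $A,K\succeq0$, let $\Omega^T=-\Omega$, and suppose $A^2+\Omega^T\Omega\preceq\mu I$ with $0\le\mu\le1$. Put $K'=AKA$. If $|y|\le1$, $\beta\ge0$, and
$$\beta'=\mu\beta+(\Omega y)^T(K'-\beta'I)_+(\Omega y),\tag{7}$$
then $F(K';\beta')\le\mu F(K;\beta)$.

*Proof:* Let $e_1,\ldots,e_D$ be orthonormal eigenvectors of $K'$, with eigenvalues $w'_1\ge\cdots\ge w'_D$. Put $p_i=|\Omega e_i|^2$ and $w_i=\mu\,e_i^TKe_i$. We first show that
$$w_i'\le e^{-p_i}w_i.\tag{8}$$
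We may assume $w_i'>0$, so that $e_i=Az$ for some $z$. Then
$$e_i^TKe_i=z^TK'z\ge w_i'(z\cdot e_i)^2,$$
while
$$1=(z^TAe_i)^2\le(z^TAz)(e_i^TAe_i)\le(z\cdot e_i)|Ae_i|.$$
Hence $w_i'\le|Ae_i|^2\,e_i^TKe_i$. Since $|Ae_i|^2\le\mu-p_i\le\mu e^{-p_i}$, (8) follows.

Next put $x_i=(e_i\cdot\Omega y)^2$, so that $x_i\le p_i$. The nonzero singular values of an antisymmetric matrix occur in pairs, so $\sum_{i\le D}p_i\ge2\|\Omega\|^2$. Therefore
$$\sum_{i\le D}x_i\le\|\Omega\|^2\le\sum_{i<D}p_i.$$
Thus $x_D\le\sum_{i<D}(p_i-x_i)$. As the $w_i'$ decrease,
$$\beta'-\mu\beta=\sum_{i\le D}x_i(w_i'-\beta')_+\le\sum_{i<D}p_i(w_i'-\beta')_+.\tag{9}$$

Start from $(w_1,\ldots,w_{D-1};\mu\beta)$. For each $i<D$ with $w_i'>\beta'$ in turn, run the $i$th flow for time $p_i$, but stop altogether as soon as the last coordinate equals $\beta'$. By (8), the $i$th coordinate never falls below $w_i'$. During the $i$th flow the last coordinate therefore grows at rate at least $w_i'-\beta'$, and by (9) it does reach $\beta'$. The two parts of Assertion 4 now give
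$$F(K';\beta')\le F(w_1,\ldots,w_{D-1};\mu\beta).$$
Finally, any $i$ diagonal entries of $K$ sum to at most the sum of its $i$ largest eigenvalues. By part 1) and homogeneity, the right side is at most $\mu F(K;\beta)$. □

The next assertion shows that an arbitrary rule writes its input by an antisymmetric matrix, up to a controlled error. We use the homogeneous S-lemma [11]: if a real quadratic form $Q_1$ is positive somewhere, and $Q_1\ge0$ implies $Q_2\ge0$ for a second form $Q_2$, then $Q_2\ge\mu Q_1$ for some $\mu\ge0$. The resulting description of maps of the ball is essentially that of Loewy and Schneider [12].

*Assertion 6:* Let $f^\pm(y)=(A\pm\Delta)y+b\pm d$ be a rule with $A\succeq0$, and put $\Omega=(\Delta-\Delta^T)/2$. There is a number $\mu=1-\gamma\in[0,1]$ with the following properties. For $r\in B^D$, set
$$r'=Ar+b,\qquad u=\Delta r+d,\qquad h=|r|^2-|r'|^2+2\gamma.$$
Then
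$$|r'|^2+|u|^2\le\mu|r|^2+\gamma,\qquad\text{and hence}\qquad|u|^2+\gamma\le h;\tag{10}$$
$$A^2+\Omega^T\Omega\preceq\mu I;\tag{11}$$
$$(u-\Omega r)(u-\Omega r)^T\preceq8h\,(I-A^2).\tag{12}$$

*Proof:* Write $A_\pm=A\pm\Delta$ and $b_\pm=b\pm d$. By Assertion 1, the S-lemma applies to the forms $s^2-|y|^2$ and $s^2-|A_\pm y+sb_\pm|^2$. It gives $\mu_\pm\ge0$ such that, for all $y$ and $s$,
$$|A_\pm y+sb_\pm|^2\le\mu_\pm|y|^2+(1-\mu_\pm)s^2.\tag{13}$$
Taking $y=0$ shows that $\mu_\pm\le1$. Let $\mu$ be their average. Averaging (13) over the signs at $(y,s)=(r,1)$ proves (10).

Since $A+\Omega=(A_++A_-^T)/2$, this matrix and its transpose $A-\Omega$ have norm at most $(\sqrt{\mu_+}+\sqrt{\mu_-})/2\le\sqrt\mu$. Averaging $(A\pm\Omega)^T(A\pm\Omega)\preceq\mu I$ proves (11).

For (12), write $u-\Omega r=Pr+d$, where $P=(\Delta+\Delta^T)/2$. Because $\|A_\pm\|\le1$, we have $\pm P\preceq I-A\preceq I-A^2$. So for every $m$,
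$$(m\cdot Pr)^2\le\big(|m|^2-|Am|^2\big)\big(|r|^2-|Ar|^2\big).$$
Averaging (13) at $(r,2)$ gives $|Ar+2b|^2\le|r|^2+4\gamma$. Since $r'$ is the midpoint of $Ar$ and $Ar+2b$, we get $2|r'|^2\le|Ar|^2+|r|^2+4\gamma$. This says that $|r|^2-|Ar|^2\le2h$.

If $\gamma=0$, then $d=0$ by (13). Otherwise (13) shows that the block matrices $[A_\pm,\ b_\pm/\sqrt{2\gamma}]$ are contractions. So are their transposes, which means that $(m\cdot b_\pm)^2\le2\gamma(|m|^2-|A_\pm^Tm|^2)$. Averaging over the signs gives
$$(m\cdot d)^2\le2\gamma\big(|m|^2-|Am|^2\big).$$
Since $\gamma\le h$, the estimates for $Pr$ and $d$ combine to give (12). □

*Theorem 4:* For every sequence of rules on $B^D$ and every orthogonal projection $\Pi$ of rank $j$,
$$\sum_{k=1}^n|\Pi v_{k,n}|\le\sqrt{n\,a_{\min\{j,D-1\}}}+16\sqrt j.\tag{14}$$
Consequently $L_n=\sqrt{a_{D-1}/n}+O(1/n)$ in each fixed dimension $D$.

*Proof:* By the polar decomposition, successive orthogonal changes of coordinates for $Y_1,\ldots,Y_n$ make every $A_k$ positive semidefinite. They replace $\Pi$ by another projection of rank $j$. Apply Assertion 6 at epoch $k$ with $r=r_{k-1}$. Then $r'=r_k$ and $u=u_k:=v_{k,k}$. Denote the other quantities by $\Omega_k,\mu_k,\gamma_k,h_k$.

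Define $K_n=\Pi$ and $K_{k-1}=A_kK_kA_k$, and write $\|x\|_K=\sqrt{x^TKx}$. By (1), $|\Pi v_{k,n}|=\|u_k\|_{K_k}$.

Set $\beta_n=0$. Obtain $\beta_{k-1}$ from $\beta_k$ by solving (7) with the data of epoch $k$ and with $y=r_{k-1}/|r_{k-1}|$, taking $y=0$ if $r_{k-1}=0$. A unique solution exists because the right side of (7) is continuous and nonincreasing in $\beta'$. Put
$$a=F(\Pi;0)=a_{\min\{j,D-1\}},\qquad\pi_k=\mu_{k+1}\cdots\mu_n.$$
Assertion 5 gives $\beta_k\le F(K_k;\beta_k)\le a\pi_k$.

*The main term.* Let $\delta_k=\beta_{k-1}-\mu_k\beta_k\ge0$ and $g_k=\beta_k|u_k|^2+\delta_k|r_{k-1}|^2$. By (10),
$$g_k\le\beta_{k-1}|r_{k-1}|^2-\beta_k|r_k|^2+\gamma_k\beta_k.$$
Since $\gamma_k\beta_k\le a(\pi_k-\pi_{k-1})$, summation gives
$$\sum_kg_k\le a\pi_0+a(1-\pi_0)=a.\tag{15}$$

*The error at one epoch.* Put
$$\ell_k=\operatorname{tr}K_k-\operatorname{tr}K_{k-1}=\operatorname{tr}\big(K_k(I-A_k^2)\big).$$
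If $xx^T\preceq c(I-A_k^2)$ with $c\ge0$, then taking traces shows that $\|x\|_{K_k}^2$ and $\|x\|_{K_{k-1}}^2$ are both at most $c\ell_k$. This applies in three cases:

- $x=(I-A_k)u_k$ with $c=|u_k|^2$;
- $x=\Omega_ky$ with $c=1$, by (11);
- $x=u_k-\Omega_kr_{k-1}$ with $c=8h_k$, by (12).

Let $Q=(K_{k-1}-\beta_{k-1}I)_+$. Then
$$Q\preceq K_{k-1}\preceq(\beta_k+\delta_k)I+Q,\qquad\|\Omega_kr_{k-1}\|_Q^2=\delta_k|r_{k-1}|^2.$$
The second case above gives $\delta_k=\|\Omega_ky\|_Q^2\le\ell_k$. Using the other two cases and the triangle inequality,
$$\begin{aligned}\|u_k\|_{K_k}&\le\|u_k\|_{K_{k-1}}+\sqrt{\ell_k}\,|u_k|\\&\le\big(\beta_k|u_k|^2+\|u_k\|_Q^2\big)^{1/2}+2\sqrt{\ell_k}\,|u_k|\\&\le\sqrt{g_k}+\|u_k-\Omega_kr_{k-1}\|_Q+2\sqrt{\ell_k}\,|u_k|\\&\le\sqrt{g_k}+5\sqrt{\ell_kh_k}.\end{aligned}\tag{16}$$

*The total error.* Let $N_k=\sqrt{\operatorname{tr}K_k}$. By (11), $N_{k-1}\le\sqrt{\mu_k}\,N_k$. Hence
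$$\ell_k\le2N_k(N_k-N_{k-1}),\qquad\gamma_kN_k\le2(N_k-N_{k-1}).$$
Summation by parts gives $\sum_kN_k(|r_{k-1}|^2-|r_k|^2)\le N_n$, and so $\sum_kN_kh_k\le5N_n$. By the Cauchy–Schwarz inequality,
$$\sum_k\sqrt{\ell_kh_k}\le\Big(2\sum_k(N_k-N_{k-1})\Big)^{1/2}\Big(\sum_kN_kh_k\Big)^{1/2}\le\sqrt{10j}.$$
Now sum (16) over $k$. By (15), $\sum_k\sqrt{g_k}\le\sqrt{na}$, and $5\sqrt{10}<16$. This proves (14). The formula for $L_n$ follows from the case $\Pi=I$ and the example. □

*Remarks:* Rank one gives the error term promised after Theorem 1. The case $D=1$ recovers the order $1/n$ of [1], since a line admits no nonzero antisymmetric matrix. The number $a_j$ is also the probability that a branching process with Poisson offspring of mean one is extinct by generation $j$. In particular $a_j\to1$, so the Bessel bound $L_n\le1/\sqrt n$ is approached as the dimension grows.

## III. Related Questions

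A quantum random access code stores $n$ bits in one qubit so that any requested bit can be guessed with probability greater than $1/2$. Ambainis, Leung, Mančinska, and Ozols [13] studied such codes with shared randomness and an encoder that sees the whole string. They placed the best advantage over $1/2$ asymptotically between $\sqrt{2/(3\pi n)}\approx0.461/\sqrt n$ and $1/(2\sqrt n)$. For a classical bit the best advantage is asymptotic to $1/\sqrt{2\pi n}\approx0.399/\sqrt n$.

Theorem 4 settles the case in which the encoder reads the string once and has no workspace other than the qubit. The optimal success probability is
$$\frac12+\frac12\sqrt{\frac{e^{1/e-1}}n}+O\Big(\frac1n\Big)\approx\frac12+\frac{0.3645}{\sqrt n}.$$
Shared randomness cannot improve this, because (14) holds for each value of the shared string. Masking the inputs with shared random signs attains it on every input string. Thus the restriction to one pass costs a bit a factor of order $\sqrt n$ in advantage, while it costs a qubit only a constant factor. That constant is still enough to put the one-pass qubit behind the unrestricted classical bit.

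There is also a connection with sensing. If the inputs have mean $\varepsilon$, then $\sum_kE(MX_k)$, computed for fair inputs, is the derivative of $EM$ at $\varepsilon=0$. Theorem 1 therefore says that the counter of [5], suitably tuned, has asymptotically the steepest response of any one-qubit device that reads $n$ tosses. Zhou [14] has bounded the order of growth of the quantum Fisher information when a prescribed noisy qubit channel is interleaved with controls. In our problem both channels are chosen freely at each epoch, and the leading constant is determined.

Several questions remain open. The Holevo information between $X_k$ and the unmeasured qubit has maximin value of order $1/n$, but Theorem 2 gives only a lower bound on its constant. We do not know the constant for random access with an unknown horizon. Finally, our proofs use the fact that the state space is a Euclidean ball. A memory with three or more quantum levels will need a different argument.
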